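# Which Threshold Rules Are Equilibria of a Zero-Sum Switching Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the switching game of El Asri and Paka, the price is a geometric Brownian motion in each pair of regimes and the running profit is $x^\gamma$. We ask which price behaviours this game can produce. We allow any finite number of regimes, drifts of either sign below the discount rate, and positive constant costs with the strict triangle inequality and no free loop. For a generic finite threshold rule, we give a necessary and sufficient condition for it to be exactly the equilibrium of such a game. The condition is checked by solving one linear system, which also gives the value along the play without knowledge of the costs. Consequently, every nondegenerate one-dimensional diffusion with Lipschitz coefficients, constant near $\pm\infty$, is a limit of equilibrium log-prices when the discount rate is large. For threshold discretizations of an Ornstein–Uhlenbeck log-price truncated over a growing range, the critical speed of mean reversion is the discount rate.

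**Keywords:** switching game, inverse problem, quasi-variational inequalities, hysteresis, mean reversion.

**AMS Classification:** 49N45; 49N70; 60G40; 91A15.

## 1 Introduction

In a zero-sum switching game, two players steer a diffusion by changing regimes, and each pays the other for every change. The value solves a system of quasi-variational inequalities with two interconnected obstacles. The theory of this system goes back to Yamada [15] and Ishii and Koike [8]. El Asri and Mazid [3] treat the infinite horizon game, and verification theorems are given in [3, 7].

Explicit solutions are much rarer. For one player, see Ly Vath and Pham [11] and Pham, Ly Vath and Zhou [13]. El Asri and Paka solve games with profit $x^\gamma$ under two regimes [4] and three regimes [5]. In every configuration solved in Section 4 of [5], at most one switch is ever made. Section 5 of that paper then postulates a pattern of switching regions and computes the value from it.

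This raises the question of which patterns can occur at all. Suppose that a price follows one geometric Brownian motion until it reaches a threshold, then another one, and so on, possibly with cycles. Is there a game, with profit $x^\gamma$, discount rate $r$ and positive constant costs, whose equilibrium is exactly this behaviour?

Theorem 4.1 answers the question for generic rules, within the class of games described in Section 2.2. Let $F$ be the expected discounted profit of the rule, with no costs deducted. It determines explicitly the only possible value function $U$. The rule is an equilibrium if and only if the modes used at arbitrarily high prices have the same growth rate of expected profit, and
$$0<U<\gamma F+\frac{x^\gamma}{r}\qquad\text{at every lower threshold.}$$
Necessity holds for all rules and every number of regimes, in particular for three. For sufficiency we construct a game with a large number of regimes.

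The closest earlier work concerns other inverse problems. Kruse and Strack [10] characterize the stopping regions that a time-dependent transfer can implement, and Klimmek [9] studies inverse problems for parametrized stopping thresholds. As in [10], we read the payments off the smooth fit condition. In deterministic growth theory, Boldrin and Montrucchio [2] and Mitra and Sorger [12] rationalize a given policy by choosing the objective and the discounting; see [1] for dynamic games. Here the profit and discount rate are fixed, and each cost is a constant that depends on neither time, price, nor the opponent's regime. We know of no earlier characterization of this kind for switching games.

For commodity modelling, the theorem shows that competition can produce perpetual price cycles and mean reversion. It also gives a test that can reject the model for all numbers of regimes and all admissible costs at once.

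Section 2 formulates the problem, and Section 3 studies the quasi-variational inequalities. Section 4 proves the characterization. Section 5 applies it to diffusions, and Section 6 gives two examples.

## 2 Problem formulation and Assumptions

### 2.1 Problem formulation

Fix $r>0$ and $0<\gamma<1$. Each player has $d\ge2$ regimes. We call the regimes of Player I *rows*, those of Player II *columns*, and a pair $a=(i,j)$ a *cell*. In this cell,
$$dX_t=b_{ij}X_t\,dt+\sigma_{ij}X_t\,dW_t .$$
A move $i\to k$ costs Player I the amount $c_{ik}$, and a move $j\to l$ costs Player II the amount $\chi_{jl}$. We set $c_{ii}=\chi_{jj}=0$. Player I maximizes, and Player II minimizes,
$$\mathbb E\Big[\int_0^\infty e^{-rt}X_t^\gamma\,dt-\sum_{\text{moves of I}}e^{-rt}c_{ik}+\sum_{\text{moves of II}}e^{-rt}\chi_{jl}\Big],$$
where each cost is discounted from the time of its move.

A pair $(b,\sigma)$ is *admissible* if $b<r$ and $\sigma>0$. We work in the variable $z=x^\gamma$, and primes denote derivatives in $z$. To an admissible pair we attach
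$$\mathcal L\phi=\alpha z^2\phi''+\beta z\phi',\qquad \mathcal H\phi=r\phi-\mathcal L\phi-z,$$
where $\alpha=\frac12\gamma^2\sigma^2$ and $\beta=\gamma b-\frac12\gamma(1-\gamma)\sigma^2$. The solutions of $\mathcal H\phi=0$ are $Kz+Az^{\nu^+}+Bz^{\nu^-}$. Here $\nu^-<0$ and $\nu^+>1/\gamma$ solve $\alpha\nu(\nu-1)+\beta\nu=r$, and
$$0<K=\frac1{r-\beta}<\bar K:=\frac1{r(1-\gamma)}.$$

**Definition 2.1 (Threshold rule).** A rule consists of finitely many *modes* $s$, each with an admissible pair $(b_s,\sigma_s)$ and a nonempty open interval $I_s\subset(0,\infty)$. Each endpoint $\theta\in(0,\infty)$ of $I_s$ is assigned a mode $s'$ with $\theta\in I_{s'}$. The triple $e=(s,\theta,s')$ is an *exit* of $s$.

Under a rule, the price diffuses in mode $s$ until $X^\gamma$ leaves $I_s$, and then continues in the assigned mode. A mode is *unbounded* if its interval is. A mode with the largest upper endpoint must be unbounded, so there is at least one. Closures of intervals are taken in $(0,\infty)$.

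### 2.2 Assumptions

Every game in this paper satisfies the following.

**[H1]** All pairs $(b_{ij},\sigma_{ij})$ are admissible.

**[H2]** All moves have positive cost. For distinct $i,k,m$, we have $c_{im}<c_{ik}+c_{km}$ and $\chi_{im}<\chi_{ik}+\chi_{km}$.

**[H3]** Along no nonempty closed sequence of moves do the two players pay the same total.

Assumption [H3] is the no free loop condition of [3]. As in [3], drifts may be negative. They are written as nonnegative in [5], and our construction does use negative ones.

### 2.3 Preliminary Results

A function is *regular* if it is $C^1$ with locally Lipschitz derivative. Put $\zeta=z^{1/\gamma}+z^{-\lambda}$. Given a compact set of admissible pairs, $r\zeta-\mathcal L\zeta>0$ for all of them if $\lambda>0$ is small.

**Lemma 2.1.** *Let $g$ be regular.*

*(a) If $rg\le\mathcal Lg$ a.e. near a point, then $g$ has no positive local maximum there.*

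*(b) Let $\Delta\ge0$, and let $g$ have at most linear growth on a closed subinterval of $(0,\infty)$. If $g\le\Delta$ at the endpoints lying in $(0,\infty)$, and $rg\le\mathcal Lg$ a.e. on $\{g>\Delta\}$, then $g\le\Delta$ on the interval.*

**Proof.** At a positive local maximum $g'=0$, so $g''>0$ a.e. nearby, which is impossible. For (b), apply (a) to $g-\delta\zeta$ and let $\delta\downarrow0$. $\square$

**Lemma 2.2.** *For any rule there is a unique family*
$$F_s=K_sz+A_sz^{\nu_s^+}+B_sz^{\nu_s^-},$$
*with $A_s=0$ if $\sup I_s=\infty$ and $B_s=0$ if $\inf I_s=0$, such that*
$$F_s(\theta)=F_{s'}(\theta)\quad\text{at every exit.}\tag{2.1}$$
*Moreover, $\min_tK_t\le F_s/z\le\max_tK_t$ on $\bar I_s$.*

**Proof.** The linear system (2.1) is square. A solution of the homogeneous system tends to zero at the ends $0$ and $\infty$. Each of its values at an exit is also an interior value in another mode. By Lemma 2.1(a), it has neither a positive maximum nor a negative minimum, so it vanishes. The same argument for $F_s-z\max_tK_t-\delta\zeta$ gives the upper bound, and the lower bound is symmetric. $\square$

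By Itô's formula, $F_s$ is the expected discounted profit under the rule. Define
$$U_s=K_sz+\frac{A_s}{\nu_s^+}z^{\nu_s^+}+\frac{B_s}{\nu_s^-}z^{\nu_s^-},\qquad \pi_e=U_{s'}(\theta)-U_s(\theta).\tag{2.2}$$
Then $zU_s'=F_s$ and $\mathcal H_sU_s=0$. In particular, $U_s'(\theta)=U_{s'}'(\theta)$ at every exit.

**Definition 2.2 (Generic rule).** A rule is *generic* if $U_s''(\theta)\ne U_{s'}''(\theta)$ at every exit, and $\sum\pi_e\neq0$ along every nonempty closed sequence of exits.

**Lemma 2.3.** *Fix the modes, which endpoints are exits, and their successors. Then almost every choice of coefficients and thresholds gives a generic rule.*

**Proof.** The parameters $(b_s,\sigma_s^2,\theta_e)$ range over an open convex set. Definition 2.2 involves countably many real analytic functions on this set, so it suffices to show that none vanishes identically. Dividing all $(b_s,\sigma_s^2)$ by a large constant is equivalent, up to a common factor in $F$ and $U$, to multiplying $r$ by that constant. We may therefore let $r\to\infty$.

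In this limit, $K_s=r^{-1}+\beta_sr^{-2}+O(r^{-3})$ and $|\nu_s^\pm|\to\infty$. By Lemma 2.2, the term $A_sz^{\nu_s^+}$ is $O(r^{-2})$ at the upper endpoint. At any other fixed point of $\bar I_s$, this term and its derivative are $o(r^{-2})$. The same holds for $B_sz^{\nu_s^-}$ and the lower endpoint.

By (2.1), the term attached to an exit equals $(\beta_{s'}-\beta_s)\theta r^{-2}+o(r^{-2})$ there. Hence $r^2|F_s'-F_{s'}'|(\theta)\to\infty$ if $\beta_s\ne\beta_{s'}$. Also $r^2\pi_e\to(\beta_{s'}-\beta_s)\theta$. A nonempty sum of these limits is a nonzero polynomial in the parameters. $\square$

## 3 System of quasi-variational inequalities and switching regions

Given a family $v=(v_{ij})$, the *outcome* of a move from $(i,j)$ is $v_{kj}-c_{ik}$ for Player I and $v_{il}+\chi_{jl}$ for Player II. Let $M_av$ be the largest outcome for Player I from the cell $a$, and $N_av$ the smallest for Player II. For regular functions, the two Isaacs systems of [3, 5] together read
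$$M_av\le v_a\le N_av,\qquad \mathcal H_av_a\ge0\ \text{ a.e. on }\{v_a<N_av\},\qquad \mathcal H_av_a\le0\ \text{ a.e. on }\{v_a>M_av\}.\tag{3.1}$$

A move is *tight* at $z$ if its outcome equals $v_a(z)$. A solution of (3.1) has three immediate properties.

- A tight move preserves $v'(z)$, since the difference of the two values has an extremum at $z$. It also preserves $v''$ a.e. on the set where it is tight.
- By [H2], a player who has just made a tight move has no further tight move from the new cell.
- By [H3], there is no cycle of moves that are tight at the same $z$.

The next result uses the standard penalization and loop arguments of [15, 8, 3]. We include a proof because we need regularity for every $r$ allowed by [H1].

**Proposition 3.1.** *System (3.1) has a unique regular solution of at most linear growth in $z$. Each $v_a$ is nondecreasing, and $0<v_a<\bar Kz$.*

**Proof.** *Existence.* Let dots denote derivatives in $y=\log x$. On $[-R,R]$, consider
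$$\frac{2}{\sigma_a^2}\mathcal H_av_a=p_a:=\frac{(M_av-v_a)^+-(v_a-N_av)^+}{\delta},$$
with boundary values $z\min K_a$. The system is cooperative, and $z\min K_a$ and $z\max K_a$ are a subsolution and a supersolution. Monotone iteration gives a solution between them.

Suppose that the maximum $g$ of $v_{kj}-v_{ij}-c_{ik}$, over all indices and all $y$, is positive. It is attained at an interior point. There, maximality and [H2] give
$$M_{ij}v-v_{ij}=g,\qquad M_{kj}v\le v_{kj},\qquad v_{kj}-N_{kj}v\ge v_{ij}-N_{ij}v.$$
Thus $g/\delta\le p_{ij}-p_{kj}$. Since $\ddot v_{kj}\le\ddot v_{ij}$ there, we get $g/\delta\le C_R(1+\|\dot v\|_\infty)$. The other penalty is symmetric. Interpolation now bounds $\ddot v$ independently of $\delta$, and a limit as $\delta\to0$ solves (3.1) on $(-R,R)$.

Following tight moves until none remains gives $|\ddot v_a|\le\mathrm{const}\,(|\dot v_a|+z)$ a.e., independently of $R$. We can therefore let $R\to\infty$ along a subsequence.

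*Comparison.* Let $v$ solve (3.1), and let $\tilde v$ solve it with running profit $\Lambda z$, where $\Lambda\ge1$. Suppose that $v_a-\tilde v_a-\delta\zeta$ has a positive maximum over $(a,z)$. At a maximum point, take a move of Player I that is tight for $v$, or a move of Player II that is tight for $\tilde v$. It leads to another maximizing cell and is tight for both solutions. By [H3], we reach a maximizing cell with $v_a>M_av$ and $\tilde v_a<N_a\tilde v$. This contradicts Lemma 2.1(a).

Hence $v\le\tilde v$. Taking $\Lambda=1$ gives uniqueness, and taking $\tilde v(z)=v(\Lambda z)$ gives monotonicity. $\square$

From now on, $v$ is this solution, the value function. The *continuation region* of a cell is the set where no move is tight. As usual [3, 5, 7], *equilibrium play* waits in the continuation region and otherwise makes tight moves until none remains.

**Definition 3.1 (Realization).** A game *realizes* a rule if there is a set $Q$ of pairs (cell, mode), in which every mode occurs, such that for each $(a,s)\in Q$:

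1. the cell $a$ has the coefficients of $s$, and $I_s$ is a connected component of its continuation region;
2. for each exit $(s,\theta,s')$, every maximal chain of moves from $a$ that are tight at $\theta$ ends in a cell $a'$ with $(a',s')\in Q$.

Started from $a$ with $X_0^\gamma\in I_s$, the equilibrium price then coincides pathwise with the price under the rule.

**Lemma 3.1.** *Let $\phi$ be regular and nondecreasing on an interval. Suppose that, at almost every point, $\mathcal H\phi\le0$ for one of finitely many admissible pairs. Put $g=\phi-\gamma z\phi'-z/r$. If $g(z_0)\ge0$, then $g$ is positive and decreasing to the left of $z_0$. Moreover, in every game,*
$$v_a<\gamma zv_a'+z/r\quad\text{on }(0,\infty).\tag{3.2}$$

**Proof.** In the variable $x$, we have $g=\phi-x\phi_x-x^\gamma/r$ and
$$\tfrac12\sigma^2x^2\phi_{xx}\ge rg+(r-b)x\phi_x\ge rg .$$
Therefore $g_x=-x\phi_{xx}-\gamma x^{\gamma-1}/r<-2rg/(\sigma^2x)$ a.e., where $\sigma$ depends measurably on $x$. An integrating factor gives the first claim.

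Where Player I has no tight move, $\mathcal H_av_a\le0$ a.e. Where he has one leading to $a'$, he has none from $a'$, so $\mathcal H_{a'}v_a\le\mathcal H_{a'}v_{a'}\le0$ a.e. The first claim thus applies to $v_a$. Since $g\le v_a\to0$ as $z\to0$, we must have $g<0$ everywhere. $\square$

**Lemma 3.2.** *Fix a cell $(i,j)$ and a regular function $\phi$ of at most linear growth. All inequalities below are on $(0,\infty)$.*

*(a) Let $Y\ni j$ be a set of columns with $\mathcal H_{il}\phi\le0$ for $l\in Y$. If $v_{il}+\chi_{jl}\ge\phi$ for all $l\notin Y$, then $v_{ij}\ge\phi$, and $v_{il}+\chi_{jl}>\phi$ for all $l\in Y\setminus\{j\}$.*

*(b) Let $Y\ni i$ be a set of rows with $\mathcal H_{kj}\phi\ge0$ for $k\in Y$. If $v_{kj}-c_{ik}\le\phi$ for all $k\notin Y$, then $v_{ij}\le\phi$, and $v_{kj}-c_{ik}<\phi$ for all $k\in Y\setminus\{i\}$.*

**Proof.** Put $m_l=\max(\phi-\delta\zeta-v_{il})$. Suppose that $l\in Y$ and $m_l>0$. By Lemma 2.1(a), Player II has a tight move $l\to l'$ at a maximum point, so $m_{l'}\ge m_l+\chi_{ll'}$. Iterating and using [H2], we reach some $l'\notin Y$ with
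$$m_l\le m_{l'}-\chi_{ll'}\le\chi_{jl'}-\chi_{ll'}.$$
Letting $\delta\to0$, we obtain for every $l\in Y$
$$\phi-v_{il}\le\max\Big\{0,\ \max_{l'\notin Y}(\chi_{jl'}-\chi_{ll'})\Big\}.$$
The right side is zero if $l=j$ and is less than $\chi_{jl}$ otherwise. Part (b) is symmetric. $\square$

## 4 Explicit Solution of the Inverse Problem

**Theorem 4.1.** *A generic threshold rule is realized by some game satisfying [H1]–[H3], with some finite number of regimes, if and only if:*

*(i) all unbounded modes have the same constant $K_s$;*

*(ii) for every mode with $\theta=\inf I_s>0$,*
$$0<U_s(\theta)<\gamma F_s(\theta)+\theta/r .$$

*These conditions are necessary for every rule, generic or not. In any realization, $v_a=U_s$ on $\bar I_s$ for all $(a,s)\in Q$.*

**Proof of necessity.** Let $(a,s)\in Q$. Then $\mathcal H_sv_a=0$ on $I_s$. Since $0<v_a<\bar Kz$, the function $v_a$ contains only the powers allowed in Lemma 2.2. Tight moves preserve derivatives, so the functions $zv_a'-F_s$, indexed by $Q$, match at the exits. They vanish by the argument of Lemma 2.2. Comparing coefficients gives $v_a=U_s$.

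By (3.1), the values of any two cells differ by a bounded function, which gives (i). Proposition 3.1 and (3.2) give (ii). $\square$

**Proof of sufficiency.** The idea is as follows. In a cell with drift close to $r$, Player II wants to leave, so the cell computes a minimum. In a cell with very negative drift, Player I wants to leave, so it computes a maximum. In the spirit of the min–max representations of Evans [6], we use such cells to approximate prescribed obstacles. We make the approximation exact near each threshold. A cyclic counter makes it unprofitable to move out of turn.

Let $K^*$ be the constant in (i).

**Step 1. Test functions.**

The set
$$\Omega=\{(k,p):\ 0<p<\bar K,\ \ 0<k<\gamma p+1/r\}$$
is open and convex. It contains $(k,k)$ for $0<k<\bar K$, and $k<\bar K$ throughout $\Omega$.

Let $\mathcal T^+$ consist of the regular functions $\phi\ge0$ on $(0,\infty)$ such that $\phi'$ lies between two positive constants, $z\phi''$ is bounded, and $\phi-K^*z$ is bounded below. Let $\mathcal T$ consist of those $\psi\in\mathcal T^+$ for which $(\psi/z,\psi')$ stays in a compact subset of $\Omega$ and $\psi-K^*z$ has a finite limit at infinity.

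For $\psi\in\mathcal T$, as $(b,\sigma)\to(r,0)$, the ratio $\mathcal H\psi/z$ converges uniformly to $r(\psi/z-\gamma\psi')-1$, whose supremum is negative. For $\phi\in\mathcal T^+$, we have $\inf\mathcal H\phi/z\to\infty$ as $b\to-\infty$ with $\sigma=1$. So, for any finite list of test functions, there are admissible pairs, called *high* and *low*, such that
$$\mathcal H_{\rm high}(\psi-\Delta)\le0\quad(\psi\in\mathcal T),\qquad \mathcal H_{\rm low}(\phi+\Delta)\ge0\quad(\phi\in\mathcal T^+)\tag{4.1}$$
for all functions on the list and all $\Delta\ge0$. Unless stated otherwise, Lemma 3.2 will be applied with $Y$ the high cells of a row or the low cells of a column.

We also need a *local form* of Lemma 3.2(b). Let $\phi$ be smooth on $[z_1,z_2]$, with $\phi>0$ and $\phi'>0$, and let $J\subset(z_1,z_2)$ be a compact interval. Decrease the slope to the left of $J$ and increase it to the right. This produces $\tilde\phi\in\mathcal T^+$ with
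$$\tilde\phi=\phi\text{ on }J,\qquad \tilde\phi\ge\phi\text{ on }[z_1,z_2],\qquad \tilde\phi\ge\phi(z_1)\text{ on }(0,z_1],\qquad \tilde\phi\ge\bar Kz\text{ on }[z_2,\infty).$$
The outcomes of Player I are nondecreasing and below $\bar Kz$. An outcome that is at most $\phi+\Delta$ on $[z_1,z_2]$ is therefore at most $\tilde\phi+\Delta$ everywhere. Thus, with $\tilde\phi$ on the list, the hypothesis of Lemma 3.2(b) for $\phi+\Delta$ on $[z_1,z_2]$ gives its conclusions on $J$.

**Step 2. Choice of the obstacles.**

By (ii) and Lemmas 2.2 and 3.1, we have $(U_s/z,U_s')\in\Omega$ on $\bar I_s$. At an end $0$ or $\infty$, this pair tends to $(K_s,K_s)$. Hence some smooth $\hat U_s\in\mathcal T$ agrees with $U_s$ on an open interval containing $\bar I_s$. Indeed, for $k=\hat U_s/z$ the constraint is $(k,k+zk')\in\Omega$. Beyond each endpoint, bring $zk'$ to zero over a very short interval, and then move $k$ slowly to $K^*$.

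For an exit $e=(s,\theta,s')$, put $g_e=U_{s'}-U_s-\pi_e$. Then $g_e(\theta)=g_e'(\theta)=0$. Say that $e$ has *type* I if $g_e''(\theta)<0$ and *type* II if $g_e''(\theta)>0$. The type will be the player who moves first.

Choose a point $\theta^*\notin\bar I_s$ just beyond $\theta$, in the open interval where $\hat U_s=U_s$. Let $\omega_s$ be a sum of smooth bumps, one around each such point, with compact supports disjoint from $\bar I_s$. For type I, the bump is nonpositive and equals $-1$ near $\theta^*$. For type II, it is nonnegative and equals $1$ near $\theta^*$.

Let $\Theta$ be smooth and nondecreasing, with $\Theta(t)=0$ for $t\le0$ and $\Theta(t)=t$ for $t\ge\frac12$. For small $\rho>0$, put $h_e=3\rho$ for type I and $h_e=\rho$ for type II. Define $\xi_e=h_e\Theta(1-|g_e|/h_e)$ near $\theta$, and extend it by zero. Then $0\le\xi_e\le h_e$, and $\xi_e=h_e$ only at $\theta$. Its $C^1$ norm and the length of its support are $O(\sqrt\rho)$. Summing over the exits of $s$, set
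$$\psi_s^{\rm I}=\hat U_s+4\rho\,\omega_s+\sum_{\text{type I}}\xi_e,\qquad \psi_s^{\rm II}=\hat U_s+4\rho\,\omega_s-\sum_{\text{type II}}\xi_e .$$

Fix $\rho$ so small that these functions belong to $\mathcal T$, and that $\hat U_s=U_s>2\rho$ on the support of each $\xi_e$. We also require the supports of $\omega_s$ and of the $\xi_e$ of mode $s$ to be disjoint, and to miss the points at which other modes enter $s$.

Write $\psi_e=\psi_s^\tau$ when $e$ has type $\tau$. Choose an interval $J_e=[\theta^-,\theta^+]\subset I_{s'}\cap\{\xi_e>0\}$ around $\theta$ on which
$$\psi_e-\psi_e(\theta)=U_{s'}-U_{s'}(\theta),\qquad \psi_{s'}^{\rm I}=U_{s'}.\tag{4.2}$$
Next choose $\eta_e>0$ with
$$\eta_e<\psi_e(\theta)-\psi_e(\theta^-),\qquad 2\eta_e<(\bar K-\sup\psi_e')(\theta^+-\theta).\tag{4.3}$$
By avoiding countably many hyperplanes, we also arrange that
$$\sum_en_e\big(U_{s'}(\theta)+h_e-\eta_e\big)\neq\sum_en_e'\big(U_s(\theta)+h_e-\eta_e\big)\tag{4.4}$$
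for all distinct integer vectors $(n_e)$ and $(n_e')$.

Put $\phi_e=U_{s'}-U_{s'}(\theta)+\eta_e$. Choose a compact interval $J_e^0\subset\operatorname{int}J_e$ around $\theta$ on which $\phi_e>\bar K(z-\theta)^+$. Then choose $0<\varepsilon<\rho/5$ such that $\xi_e<3\rho-4\varepsilon$ outside $J_e^0$ for all exits of type I.

For each $\psi=\psi_s^\tau$, choose a grid $0=z_0<z_1<\dots<z_m$, $m\ge1$, on which the increments of $\psi$ are at most $\varepsilon$. Take $z_m$ so large that $\psi-K^*z$ oscillates by less than $\varepsilon/2$ on $[z_m,\infty)$.

Finally, there is $\Psi\in\mathcal T$ such that, for all grids and all exits,
$$\begin{aligned}\Psi&\ge\psi-\psi(z_q)+\bar Kz_q-\varepsilon/2&&\text{on }[z_q,\infty),\quad 1\le q\le m,\\ \Psi&\ge\psi_e-\psi_e(\theta)+\bar K\theta+2\eta_e&&\text{on }[\theta^+,\infty).\end{aligned}\tag{4.5}$$
To see this, note that each right side is below $\bar Kz$ at its left endpoint and has slope bounded away from $\bar K$. So all of them are at most $\min(K'z,K^*z+C_0)$ for some $K'\in(K^*,\bar K)$ and some $C_0$. Take $K''\in(K',\bar K)$ and
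$$\Psi=K^*z+(K''-K^*)\Gamma,\qquad \Gamma(0)=0,\qquad \Gamma'=\big(1-(z/T)^{1/\gamma-1}\big)^+ .$$
Since $\Gamma-\gamma z\Gamma'\le(1-\gamma)z$, we have $\Psi\in\mathcal T$. For large $T$, (4.5) holds.

**Step 3. Construction of the game.**

We build a directed graph whose vertices are rows and columns. Let $n$ be a large integer. For each exit $e=(s,\theta,s')$ and each counter $k\in\mathbb Z/n\mathbb Z$, there is a *block* $(e,k)$ of mode $s'$. Each mode also has a starting block, with counter $0$.

A block $u$ contains columns $E_u,S_u$ and rows $R_u,P_u^{\rm I},P_u^{\rm II}$. The price will diffuse in the cell $(R_u,E_u)$. In the table, $u$ has mode $s$ and counter $k$, and $(z_q)$ is the grid of $\psi_s^\tau$. The last two lines apply to every block $(e,k)$.

| Arc | Weight $w$ of its head |
|---|---|
| $R_u\to S_u$ | $2\rho$ |
| $S_u\to P_u^{\rm I}$, and the *bypass* $E_u\to P_u^{\rm I}$ | $3\rho$ |
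| $S_u\to P_u^{\rm II}$ | $\rho$ |
| $P_u^\tau\to G_q$, a new column for each $1\le q\le m$ | $\psi_s^\tau(z_q)+\varepsilon$ |
| $G_q\to$ a new row, its *leaf* | $\bar Kz_q$ if $q<m$; $K^*z_m$ if $q=m$ |
| $P_u^\tau\to E_{(e,k+1)}$, for each exit $e$ of $s$ of type $\tau$ | $\psi_e(\theta)-\eta_e$ |
| $E_{(e,k)}\to R_{(e,k)}$ | $U_{s'}(\theta)-\eta_e$ |
| $E_{(e,k)}\to$ a new row, its *leaf* | $\bar K\theta$ |

Starting blocks also have the arc $E_u\to R_u$. Unspecified weights equal $1$. All weights are positive and come from a finite set independent of $n$.

Give $E_u$ the *level* $4k\in\mathbb Z/4n\mathbb Z$. A bypass raises the level by $3$, and every other arc raises it by $1$. Add a special row and a special column, both denoted $*$. Add isolated vertices of level $0$ to equalize the numbers of rows and columns.

*Costs.* Take $\kappa>0$ smaller than $\varepsilon/4$, $1/3$, every $\eta_e$, and half of every weight. The finitely many test functions used below depend only on Step 2. Choose $C$ larger than all weights, and so large that these functions exceed $K^*z-C$ and those in $\mathcal T$ are below $K^*z+C$. Put $L=2C+1$.

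For distinct ordinary rows $p,p'$, consider the directed paths from $p$ to $p'$ that use no bypass. The length of such a path is the sum of $w-2\kappa$ over its rows other than $p$. Let $D(p,p')$ be the minimum of $L$ and these lengths. Define $D$ for columns in the same way, but allow bypasses. Put $D(p,*)=C$ and $D(*,p)=L$. The move $p\to p'$ costs
$$D(p,p')+2\kappa+t_{pp'},\qquad 0\le t_{pp'}\le\kappa .$$
Since $D$ satisfies the triangle inequality, [H2] holds. A move along an allowed path of two arcs costs $w(p')+t_{pp'}$.

We set $t=0$ for the moves $R_u\to P_u^\tau$ and $E_u\to S_u$. For each arc $P_u^\tau\to E_{u'}$, we also set $t=0$ for $P_u^\tau\to R_{u'}$, and for $E_u\to E_{u'}$ if $\tau={\rm I}$ or $S_u\to E_{u'}$ if $\tau={\rm II}$. Call these moves *exact*. Choose the other $t$'s outside countably many hyperplanes, so that no free loop contains an inexact move.

In a loop of exact moves, each player follows a closed sequence of exits, and the two totals are the two sides of (4.4). If the multiplicities differ, so do the totals. If they agree, the totals differ by $\sum n_e\pi_e\ne0$. Thus [H3] holds.

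Call a move *short* if $p'\neq*$ and $D(p,p')<L$, and *long* otherwise. A short move raises the level by at least $2$, and by at most a constant independent of $n$. Choose $n$ so that two short moves raise it by less than $2n-3$.

*Coefficients.* Choose the high and low pairs according to (4.1), and assign coefficients as follows.

- The row $*$, the column $*$, and each cell formed by a column $G_m$ and its leaf carry the coefficients of an unbounded mode.
- The cell $(R_u,E_u)$ carries those of the mode of $u$.
- Any other cell with an arc from its column to its row is high. A cell with an arc from its row to its column is low.
- Any remaining cell is high if its column level minus its row level lies in $(0,2n)$ modulo $4n$, and low otherwise.

Comparing levels, and noting that $(P_u^{\rm I},S_u)$ is high, gives the following fact.

**(F)** Start from a cell whose row and column are joined by an arc. A short move of Player I leads to a low cell unless the new row is a successor of the column. A short move of Player II leads to a high cell unless the new column is a successor of the row.

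Write $v(i,j)$ for the value function of this game.

**Step 4. Verification for long moves and leaves.**

Lemma 3.2, with $Y$ the set of all regimes, gives $v(*,j)\ge K^*z\ge v(i,*)$. Hence $|v-K^*z|<C+1$ in every cell. A move costing at least $L$ therefore has outcome below $K^*z-C$ for Player I, and above $K^*z+C$ for Player II.

In particular, no move out of $*$ is tight, and Lemma 2.1(b) gives $v(*,j)=v(i,*)=K^*z$. So the same bounds on outcomes hold for all long moves. By the choice of $C$, long moves satisfy strictly every comparison required below, and we do not mention them again.

From the cell formed by $G_m$ and its leaf, all moves are long. Its value is $K^*z$, by Lemma 2.1(b). A cell formed by any other leaf and its predecessor has value at least $\Psi$, by (F) and Lemma 3.2(a).

**Step 5. Verification for the rows $P_u^\tau$.**

Define
$$\Delta=\max_{u=(e,k)}\ \max_{J_e}\,|v(R_u,E_u)-U_{s'}|,$$
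with $\Delta=0$ if there are no exits. Fix a block $u$ of mode $s$ and counter $k$. Put $P=P_u^\tau$ and $\psi=\psi_s^\tau$, and write
$$V^{\rm I}=v(P_u^{\rm I},E_u),\qquad V^{\rm II}=v(P_u^{\rm II},S_u).$$

*Grid columns.* From the low cell $(P,G_q)$, the only short move of Player I to a cell that is not low goes to the leaf. Its outcome is at most $\ell=\bar K(z-z_q)$ if $q<m$, and at most $\ell=K^*(z-z_m)$ if $q=m$. Lemma 3.2(b), with test function $\frac12(\ell+\sqrt{\ell^2+4\varepsilon^2})$, gives $v(P,G_q)\le\ell^++\varepsilon$.

Use the move to $G_q$ on $[z_{q-1},z_q]$, and the move to $G_m$ beyond $z_m$. For every predecessor $j$ of $P$, this gives
$$v(P,j)\le\psi+4\varepsilon\quad\text{on }(0,\infty).\tag{4.6}$$

On the other hand, the move to $G_q$ has outcome strictly above $\psi$. For $z\le z_q$, this follows from $v>0$. For $z\ge z_q$, let Player I move to the leaf, and use Step 4 together with (4.5), or with the choice of $z_m$ if $q=m$.

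*Exit columns.* Let $e$ be an exit of $s$ of type $\tau$, and put $u'=(e,k+1)$. From the low cell $(P,E_{u'})$, Player I has three short moves to cells that are not low. On $J_e$:

- the move to $R_{u'}$ has outcome within $\Delta$ of $\phi_e$;
- the move to the leaf has outcome at most $\bar K(z-\theta)$;
- the move to $P_{u'}^{\rm I}$ costs at least $w(R_{u'})+3\rho-2\kappa$, so its outcome is below $\phi_e$ by (4.2) and (4.6).

The local form of Lemma 3.2(b) gives $v(P,E_{u'})\le\phi_e+\Delta$ on $J_e^0$. Since $\phi_e+w(E_{u'})=\psi$ on $J_e$, we obtain
$$V^\tau\le\psi+\Delta\quad\text{on }J_e^0.\tag{4.7}$$

The outcome of Player II's move to $E_{u'}$ is at least $\psi-\Delta$ on $J_e$. Outside $J_e$ it is strictly above $\psi$: use $v>0$ and (4.3) on the left, and the leaf and (4.5) on the right.

We have now treated all successors of $P$. By (F) and Lemma 3.2(a),
$$V^\tau\ge\psi-\Delta\quad\text{on }(0,\infty).\tag{4.8}$$

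**Step 6. Verification for the cells $(R_u,E_u)$.**

Put $V=v(R_u,E_u)$. A short move of Player I, other than the one to $P_u^{\rm I}$, leads to a low cell. Any second short move by him puts the row at least five levels ahead of the column, so it also leads to a low cell. By Lemma 3.2(b), the first move has outcome strictly below $\hat U_s$. Similarly, every short move of Player II other than the one to $S_u$ has outcome strictly above $\hat U_s$.

The two remaining outcomes are
$$O^{\rm I}=V^{\rm I}-3\rho,\qquad O^{\rm II}=v(R_u,S_u)+2\rho .$$
Since $v(R_u,S_u)\ge V^{\rm II}-\rho$, (4.8) gives
$$O^{\rm I}\ge\psi_s^{\rm I}-3\rho-\Delta,\qquad O^{\rm II}\ge\psi_s^{\rm II}+\rho-\Delta.\tag{4.9}$$

To bound $O^{\rm II}$ from above, apply the local form of Lemma 3.2(b) in the low cell $(R_u,S_u)$. Only the moves to $P_u^{\rm I}$ and $P_u^{\rm II}$ need checking, and we use (4.6) and (4.7).

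- Let $e$ have type II. On $J_e^0$, the first outcome is at most $U_s-3\rho+4\varepsilon<\psi_s^{\rm II}-\rho$. The second is at most $\psi_s^{\rm II}-\rho+\Delta$. Hence $O^{\rm II}(\theta)\le U_s(\theta)+\Delta$.
- Let $e$ have type I. Near $\theta^*$, both outcomes are below $U_s-4\rho$. Hence $O^{\rm II}(\theta^*)\le U_s(\theta^*)-2\rho$.

Let $I_s^+$ be $\bar I_s$ with each type I end extended to its point $\theta^*$. Define $I_s^-$ by extending the type II ends instead. We have just shown that $V\le U_s+\Delta$ at the endpoints of $I_s^+$. By (4.9), $V\ge O^{\rm I}\ge U_s-\Delta$ at the endpoints of $I_s^-$.

On $I_s^+$ we have $\omega_s\le0$, and on $I_s^-$ we have $\omega_s\ge0$. So (4.6), (4.7), (4.9) and the choice of $\varepsilon$ give
$$O^{\rm I}\le U_s+\Delta\ \text{ on }I_s^+,\qquad O^{\rm II}\ge U_s-\Delta\ \text{ on }I_s^-.\tag{4.10}$$
The first inequality is strict away from type I thresholds, and the second is strict away from type II thresholds. Lemma 2.1(b) now yields $|V-U_s|\le\Delta$ on $\bar I_s$, in every block.

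Suppose that $\Delta>0$. By its definition, equality holds in some block at a point of the open interval $I_s$. If $V-U_s=\Delta$ there, then Player I has no tight move at that point, by the strictness in (4.10). This contradicts Lemma 2.1(a). The case $V-U_s=-\Delta$ is symmetric. Hence $\Delta=0$.

**Step 7. The equilibrium play.**

We now have $V=U_s$ on $\bar I_s$, and no move is tight in $I_s$. At a threshold of type I, the only tight move goes to $P_u^{\rm I}$. At a threshold of type II, the only one goes to $S_u$.

After that, tight moves alternate between the players. In each subsequent cell, Steps 5 and 6 give equality for one move and strict inequality for the other listed moves. The strict conclusions of Lemma 3.2 exclude the remaining ones. The only maximal chains are therefore
$$\begin{aligned}\text{type I:}\quad&(R_u,E_u)\to(P_u^{\rm I},E_u)\to(P_u^{\rm I},E_{u'})\to(R_{u'},E_{u'}),\\ \text{type II:}\quad&(R_u,E_u)\to(R_u,S_u)\to(P_u^{\rm II},S_u)\to(P_u^{\rm II},E_{u'})\to(R_{u'},E_{u'}).\end{aligned}$$
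They stop there because $\theta\in I_{s'}$. The cells $(R_u,E_u)$, paired with the modes of their blocks, satisfy Definition 3.1. $\square$

## 5 A Procedure for Testing Diffusion Models

Consider a log-price
$$dY_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dW_t .$$
Throughout this section, $\mu$ and $\sigma>0$ are Lipschitz and constant on each side of a compact interval $[\underline y,\overline y]$, and $b=\mu+\sigma^2/2<r$. With dots denoting derivatives in $y$, put
$$F(y)=\mathbb E_y\int_0^\infty e^{-rt}e^{\gamma Y_t}dt,\qquad rU=e^{\gamma y}+\gamma\big(\mu F+\tfrac12\sigma^2\dot F\big).\tag{5.1}$$
The function $F$ is the unique regular solution of order $O(e^{\gamma y})$ of
$$rF-\mu\dot F-\tfrac12\sigma^2\ddot F=e^{\gamma y}.\tag{5.2}$$

Take a grid $\underline y=y_1<\dots<y_N=\overline y$, with $y_0=-\infty$ and $y_{N+1}=\infty$, and take $h>0$. The associated *ladder* is the rule whose mode $k$ has the log-price interval $(y_k-h,y_{k+1}+h)$ and exits to the modes $k\pm1$. Its coefficients are frozen at a point of $[y_k,y_{k+1}]$. "Sufficiently fine" means that first the mesh, and then $h$, is small enough.

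**Theorem 5.1.** *(a) Suppose that*
$$0<U<\gamma F+e^{\gamma y}/r\quad\text{on }[\underline y,\overline y].\tag{5.3}$$
*Then every generic rule close enough to a sufficiently fine ladder is realized. Moreover, $Y$ is a limit of equilibrium log-prices, in probability and uniformly on bounded time intervals.*

*(b) If $U<0$ somewhere in $[\underline y,\overline y]$, then no sufficiently fine ladder is realized.*

**Proof.** Fix the grid and let $h\to0$. By Lemma 2.2, the coefficients of the $F_k$ stay bounded. The difference $F_{k-1}-F_k$ vanishes at $y_k\pm h$. By Rolle's theorem, any limit therefore glues into a $C^1$ solution of (5.2) with the frozen coefficients. This solution is unique among those of order $O(e^{\gamma y})$, by the proof of Lemma 2.1.

As the mesh tends to zero, the equation gives local bounds on two derivatives, so these solutions converge to $F$ in $C^1_{\rm loc}$. By (2.2), each $U_k$ is obtained from $F_k$ by the formula in (5.1). Thus, at the thresholds of a sufficiently fine ladder, $(F_k,U_k)$ is uniformly close to $(F,U)$.

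Part (b) now follows from Theorem 4.1. In case (a), the ladder satisfies the open condition (ii), and (i) holds because only one mode is unbounded. Theorem 4.1 realizes the nearby generic rules, which exist by Lemma 2.3. Along their paths, the coefficients differ from $\mu$ and $\sigma$, evaluated at the current log-price, by a uniformly small amount. Doob's and Gronwall's inequalities give the convergence. $\square$

**Corollary 5.1.** *(a) For given $\mu$ and $\sigma$, condition (5.3) holds for all large $r$.*

*(b) It holds if $\sigma$ is constant and $-r\le\dot\mu\le0$ a.e.*

*(c) Let $\sigma$ be constant and $\mu(y)=\mu_0-\lambda\min(y^+,T)$, where $\lambda>0$ and $\mu_0+\sigma^2/2<r$. Take $[\underline y,\overline y]=[0,T]$. If $\lambda\le r$, then (5.3) holds for every $T$. If $\lambda>r$ and $T$ is large, then no sufficiently fine ladder is realized.*

**Proof.** (a) As in Lemma 2.2, $Fe^{-\gamma y}$ lies between the extreme values of $K$, which are $r^{-1}+O(r^{-2})$. So both $F$ and $\mu\dot F+\frac12\sigma^2\ddot F$ are $O(e^{\gamma y}/r)$. Interpolation on unit intervals gives the same bound for $\dot F$. Hence $rUe^{-\gamma y}\to1$, while $\gamma rFe^{-\gamma y}+1\to1+\gamma$.

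(b) Differentiating (5.1) and using (5.2) gives, for constant $\sigma$,
$$rU(y)=\gamma\int_{-\infty}^y\big(r+\dot\mu(t)\big)F(t)\,dt.\tag{5.4}$$
So $U>0$. Since $\mu$ is nonincreasing, the distance between two solutions driven by the same noise does not grow. Hence $0\le\dot F\le\gamma F$, and
$$rU-e^{\gamma y}=\gamma\big(bF+\tfrac12\sigma^2(\dot F-F)\big)<\gamma rF .$$

(c) The case $\lambda\le r$ follows from (b). Otherwise, (5.4) gives
$$\frac r\gamma U(T)=r\int_{-\infty}^0F-(\lambda-r)\int_0^TF .$$
The first integral is at most $\bar K/\gamma$. By comparison with the drift $\mu_0-\lambda y^+$, the function $F$ is bounded below on $[0,T]$ by a positive constant independent of $T$. Thus $U(T)<0$ for large $T$. $\square$

The process in (c) is a truncation of the mean-reverting commodity model of Schwartz [14]. The negative statement concerns ladders only, and does not exclude other ways of approximating this process.

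## 6 Illustration

**Example 6.1 (One switch).** Let $I_0=(0,\theta)$ and $I_1=(0,\infty)$. Conditions (i) and (ii) impose nothing. Formula (2.2) gives the net payment
$$\pi_e=(1-1/\nu_0^+)(K_1-K_0)\,\theta .$$
The exponent $m_0^+$ of [5] equals $\gamma\nu_0^+$, so this is the relation between cost and threshold found in Section 4 of [5].

**Example 6.2 (A perpetual cycle).** Let $r=0.12$, $\gamma=\frac12$, and $\sigma^2=0.08$ in both modes. In mode $0$, the drift is $0.06$ until the price rises to $\bar x>1$. In mode $1$, the drift is $-0.18$ until the price falls to $1$. The logarithmic drifts are $0.02$ and $-0.22$, so the modes almost surely alternate forever.

Here $K_0=10$, $\nu_0^+=3$, $K_1=50/11$ and $\nu_1^-=-1$. Solving (2.1) gives
$$F_0=10z-\frac{60\,z^3}{11(\bar x+1)},\qquad F_1=\frac{50z}{11}+\frac{60\,\bar x}{11(\bar x+1)\,z}.$$
Therefore
$$z(U_0-U_1)'=\frac{60\,(z^2-1)(\bar x-z^2)}{11(\bar x+1)\,z}.$$
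This function has simple zeros at the two thresholds and is positive between them. So the rule is generic for every $\bar x>1$.

The upper inequality in (ii) holds because $U_1(1)<K_1<1/r$. For the lower one,
$$U_1(1)=\frac{10\,(5-\bar x)}{11(\bar x+1)} .$$
This cycle is thus the equilibrium of a game satisfying [H1]–[H3] **if and only if $\bar x<5$**.

## 7 Conclusion

Under [H1]–[H3], the observed thresholds and coefficients determine the value of the game along the play. For generic rules, the only restrictions on equilibrium behaviour are a common constant $K$ at high prices and two explicit inequalities at each lower threshold. The model therefore produces much more than the single switches found in [5], while remaining testable.

Two questions are left open. For nongeneric rules we have proved only necessity. Our construction also uses many auxiliary regimes, and we do not know the smallest number needed to realize a given rule.

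## References

[1] K.-I. Akao, T. Mitra and G. Sorger, Some rationalizability results for dynamic games, *Int. J. Econ. Theory* 8 (2012).

[2] M. Boldrin and L. Montrucchio, On the indeterminacy of capital accumulation paths, *J. Econom. Theory* 40 (1986).

[3] B. El Asri and S. Mazid, Stochastic differential switching game in infinite horizon, arXiv:1805.01223.

[4] B. El Asri and M. Paka, Explicit solution to an optimal two-player switching game in infinite horizon, arXiv:2407.20913.

[5] B. El Asri and M. Paka, Zero-sum two-player differential game under three regimes, arXiv:2609.04100.

[6] L. C. Evans, Some min-max methods for the Hamilton–Jacobi equation, *Indiana Univ. Math. J.* 33 (1984).

[7] S. Hamadène, R. Martyr and J. Moriarty, A probabilistic verification theorem for the finite horizon two-player zero-sum optimal switching game in continuous time, arXiv:1806.00345.

[8] H. Ishii and S. Koike, Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games, *Funkcial. Ekvac.* 34 (1991).

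[9] M. Klimmek, Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems, *J. Appl. Probab.* 51 (2014), 492–511.

[10] T. Kruse and P. Strack, An inverse optimal stopping problem for diffusion processes, arXiv:1406.0209.

[11] V. Ly Vath and H. Pham, Explicit solution to an optimal switching problem in the two-regime case, *SIAM J. Control Optim.* 46 (2007).

[12] T. Mitra and G. Sorger, Rationalizing policy functions by dynamic optimization, *Econometrica* 67 (1999), 375–392.

[13] H. Pham, V. Ly Vath and X. Y. Zhou, Optimal switching over multiple regimes, *SIAM J. Control Optim.* 48 (2009).

[14] E. S. Schwartz, The stochastic behavior of commodity prices: implications for valuation and hedging, *J. Finance* 52 (1997).

[15] N. Yamada, A system of elliptic variational inequalities associated with a stochastic switching game, *Hiroshima Math. J.* 13 (1983).
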